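\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\problem}{\textsc{WalkOpt}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Walkability Optimization on Minor-Free Networks: An Approximation Scheme for Fixed Numbers of Amenity Types and Choices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neighbourhood is walkable when several kinds of amenities are close to home at the same time. Walkability Optimization asks where to add amenities, under a budget for each type and a capacity at each site, so as to maximize the residents' average WalkScore. Amenities complement one another, so the objective is not submodular, and the known greedy guarantee covers only one type without depth of choice. We give a randomized polynomial-time approximation scheme on planar networks, and on all networks that exclude a fixed minor, for any fixed number of types and any fixed depth of choice. No budget, capacity or distance is relaxed. The scheme accepts any nonnegative score that does not increase with distance, including the all-or-nothing score of the 15-minute city. As in the original model, every site must be allowed to host every type. Under the randomized Exponential Time Hypothesis, even a constant-factor approximation is impossible if we allow any one of the following: zoning of sites by type, arbitrary networks, unbounded depth of choice, or unboundedly many types. Our main tool is a random decomposition that preserves each resident's choice of destinations with high probability, without knowing what that choice is.
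\end{abstract}

\section{Introduction}

A new school does little for the walkability of a district whose residents must still drive to buy food. The same school may matter a great deal once a grocery store has opened. Plans for walkable cities therefore have to coordinate amenities of different types, which also compete for the same few vacant sites.

\citet{hk} captured this task in the Walkability Optimization problem (\problem). Their model has several amenity types, existing amenities, site capacities, a nonlinear score, and \emph{depth of choice}, meaning that a resident may value the ten nearest restaurants rather than only the nearest. They proved NP-completeness and looked for a polynomial-time approximation algorithm. They obtained the ratio $1-1/e$ for one type without depth of choice. For the full model they gave exact formulations, which become hard to solve on large networks, and a greedy heuristic without a guarantee.

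Street networks are close to planar, and on planar inputs local search gives approximation schemes for $k$-median \citep{ckm} and for several maximum coverage problems \citep{cdrs}. Three features of \problem{} fall outside those analyses. A resident may gain nothing until several amenities are present. Two solutions may put different types on the same site, so they cannot simply be overlaid. The budgets may also differ by an unbounded factor, so that one school is worth building only together with very many other amenities.

\medskip\noindent\textbf{Contributions:} We give what is, to our knowledge, the first approximation scheme for \problem, and we show that its assumptions are needed.
\begin{enumerate}
\item For a fixed number of types and a fixed depth of choice, we give a randomized polynomial-time approximation scheme (PTAS) on networks that exclude a fixed minor (Theorem~\ref{thm:main}, proved in Sections~\ref{sec:alg} and~\ref{sec:results}). Edge lengths, budgets and capacities are arbitrary, and each resident may have their own nonnegative monotone score.
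\item We construct the decomposition behind the scheme (Section~\ref{sec:dissect}). When two walking routes cross, one of the two walkers is at least as close to the other's destination as to their own. A few amenities of random types therefore make most crossing routes unnecessary, and the remaining routes have small separators.
\item Under the randomized Exponential Time Hypothesis (ETH), we rule out constant-factor approximation when the network, the depth or the number of types is unrestricted. The same holds when sites are zoned by type, already for two types on a planar network (Theorem~\ref{thm:hard}).
\end{enumerate}

\section{Problem Formulation}\label{sec:form}

The network is a connected undirected graph $G$ with nonnegative rational edge lengths and shortest-path distance $d$. Its nodes carry a set $N$ of residents, a set $M$ of candidate sites, and a set $L_a$ of existing amenities for each type $a\in A=\{1,\dots,t\}$. We may build at most $k_a$ amenities of type $a$, and at most $c_j$ amenities in total at site $j$. Any site may host any type.

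\subsection{Building Blocks}

\subsubsection*{Walkability Score}
Type $a$ has a depth of choice $r_a\ge1$, and we write
\[
q=r_1+\dots+r_t .
\]
The Toronto study of \citet{hk} has $t=3$ and $q=12$. Let $D_{i,a}^p$ be the distance from resident $i$ to the $p$th nearest amenity of type $a$, existing or new, and let it be $\infty$ if there is none. For given positive weights $w_a^p$, the score of $i$ is
\begin{equation}\label{eq:score}
f_i=f(l_i),\qquad l_i=\sum_{a\in A}\sum_{p=1}^{r_a}w_a^pD_{i,a}^p .
\end{equation}
The WalkScore curve $f$ interpolates linearly between $(0,100)$, $(400,95)$, $(1800,10)$ and $(2400,0)$, and vanishes beyond $2400$ metres. A choice that no solution can provide, namely one with $p>k_a+|L_a|$, enters $l_i$ as the constant $2400$.

\subsubsection*{Objective Function}
We maximize $F=\sum_{i\in N}f_i$, which is equivalent to maximizing the average score. The algorithm needs only that the scores are \emph{monotone}: each $f_i$ is a nonnegative, polynomial-time computable function of the $q$ distances $D_{i,a}^p$, and is nonincreasing in each of them. This includes \eqref{eq:score}, population weights, and the indicator that all $q$ destinations are within a 15-minute walk.

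\subsubsection*{Slots and Plans}
More than $r_a$ amenities of type $a$ at one site are useless. We therefore replace site $j$ by $\min(c_j,q)$ \emph{slots} at the same node, each with room for one amenity. A \emph{plan} $\sigma$ gives every slot $s$ a value $\sigma(s)\in A\cup\{\text{empty}\}$. It is \emph{feasible} if it meets the budgets. We write $f_i(\sigma)$ and $F(\sigma)$ for its scores and $\OPT$ for the best feasible value. Types with zero budget can be absorbed into the scores, so we assume $1\le k_1\le\dots\le k_t$.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Computational Complexity}

\begin{theorem}\label{thm:main}
Fix $h$ and $q$. There is a randomized algorithm that takes $\eps\in(0,1)$ and an instance $I$ of \problem{} with monotone scores, total depth at most $q$ and a $K_h$-minor-free network, and runs in time $|I|^{O(\eps^{-8})}$. It returns a feasible plan $\sigma$, and $F(\sigma)\ge(1-\eps)\OPT$ with probability at least $1/2$.
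\end{theorem}

Here and below, constants hidden by $O(\cdot)$ depend only on $h$ and $q$, and logarithms are binary. Independent repetitions make the failure probability exponentially small.

\begin{theorem}\label{thm:hard}
Assume the randomized ETH. In each of the following settings, \problem{} with the score \eqref{eq:score} has no randomized polynomial-time constant-factor approximation:
\begin{enumerate}
\item[(a)] arbitrary networks, with two types of depth one;
\item[(b)] planar networks with two types of depth one, if each site is zoned for a single type;
\item[(c)] planar networks with two types, if the depth of one type is part of the input;
\item[(d)] stars with all depths equal to one, if the number of types is part of the input.
\end{enumerate}
\end{theorem}

The reductions are in Appendix~\ref{app:hard}. Under the same hypothesis, and for fixed $q\ge2$, it follows that a minor-closed class of networks admits a randomized PTAS exactly when it is not the class of all graphs.

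\subsection{Submodularity}

\citet{hk} show that depth of choice destroys submodularity. Their Theorem~1 asserts submodularity whenever all depths are one. That assertion is correct for one type, which is the case needed for their greedy guarantee, but it fails for two types. Appendix~\ref{app:counter} gives a counter-example. We use the geometry of walking routes instead.

\subsection{Separating Walking Routes}\label{sec:dissect}

\subsubsection*{Crossing Routes}
Fix a shortest path $P(i,s)$ from every resident $i$ to every slot $s$.

\begin{lemma}\label{lem:cross}
If $P(i,s)$ and $P(i',s')$ share a node, then $d(i,s')\le d(i,s)$ or $d(i',s)\le d(i',s')$.
\end{lemma}
\begin{proof}
Let $z$ be a shared node. If $d(z,s')\le d(z,s)$, then $d(i,s')\le d(i,z)+d(z,s)=d(i,s)$. The other case is symmetric.
\end{proof}

The algorithm uses one external result. It was stated by \citet{lee}, and we rely on the repaired version of \citet{drsw}.

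\begin{theorem}[\citealp{drsw}]\label{thm:sep}
For every $h$ there is a constant $c$ with the following property. Suppose that the intersection graph of a family of connected subgraphs of a $K_h$-minor-free graph has $m$ edges. Then one can find in polynomial time at most $c\sqrt{m+1}$ of its vertices whose removal leaves no component with more than two thirds of all its vertices.
\end{theorem}

\begin{lemma}\label{lem:sep}
Let $(R_e)_{e\in E}$ be connected subgraphs of a $K_h$-minor-free graph, with positive integer weights $\omega(e)$ of total $W$. Let $Q$ be the sum of $\omega(e)\omega(e')$ over all ordered pairs such that $R_e$ meets $R_{e'}$, including $e=e'$. In time polynomial in $W$ and the size of the graph, we can partition $E$ into $E_0,E_1,E_2$ so that
\[
\omega(E_0)\le 9c\sqrt Q,\qquad \omega(E_1),\ \omega(E_2)\le \tfrac34W,
\]
and no subgraph indexed by $E_1$ meets one indexed by $E_2$.
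\end{lemma}
\begin{proof}
Take $\omega(e)$ copies of each $R_e$. If their intersection graph has $m$ edges, then $Q=2m+W\ge m+1$. Apply Theorem~\ref{thm:sep} and group the components into two sides with at most $2W/3$ copies each. Put $e$ in $E_0$ if at least a ninth of its copies were removed. Otherwise its remaining copies form a clique and lie on one side, and we put $e$ on that side. Each side then has weight at most $\frac98\cdot\frac23W$.
\end{proof}

\subsubsection*{Requests and Dissections}
A \emph{request} consists of a resident and a nonempty \emph{list} of at most $q$ distinct slots. It represents destinations that the resident might use. Let $n=|I|^{O(1)}$, with $n\ge4$, bound both the input size and the number of possible requests.

We will strike slots from lists, and a request keeps its identity when this happens. It is \emph{served} when its list becomes empty, and \emph{lost} if it is discarded before then. For a set $E$ of requests, $S(E)$ is the set of slots on their current lists. Two sets of requests are \emph{independent} if they share no resident and no listed slot.

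A \emph{guard} is a slot together with a type. A set of guards \emph{screens} slot $s$ from resident $i$ if, for every type $a$, it contains at least $r_a$ guards of type $a$ within distance $d(i,s)$ of $i$. Once these guards are built, $i$ has no need for $s$, whatever type $s$ would have had.

A \emph{dissection} of $E$ is a rooted binary tree in which every node $x$ holds a set $E_x$ of requests, and the root holds $E$. An internal node $x$ has a set $H_x$ of slots called \emph{hubs} and a set $U_x$ of guards, all on distinct slots of $S(E_x)$. Hubs are slots whose use will be decided by enumeration. The node treats its requests as follows.
\begin{enumerate}
\item Every request that lists a guard of $x$ is lost.
\item From each other list we strike the hubs of $x$. We also strike every slot that the guards of $x$ and its ancestors screen from the request's resident. Let $E'_x$ be the set of requests that are now neither lost nor served.
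\item Some members of $E'_x$ are lost. The others are divided into two independent sets, possibly empty, which are held by the children of $x$.
\end{enumerate}
The nodes $x$ with $s\in S(E_x)$ form a path from the root, and so do the nodes that hold a given request. In particular, a slot is a hub or a guard at most once.

\subsubsection*{A Dissection That Suits Every Plan}
Property (iii) below holds for each request separately. It therefore applies to the requests of an optimal plan that we do not know.

\begin{lemma}\label{lem:dissect}
Let $G$ be $K_h$-minor-free. Suppose we are given a set $E$ of at most $n$ requests, a probability distribution $\nu$ on $E$, an integer $T\ge1$ and $\delta\in(0,1)$. In expected time polynomial in $n$, $T$, $1/\delta$ and the encoding length of $\nu$, we can draw a dissection of $E$ of height at most $T$ such that
\begin{enumerate}
\item[(i)] $\nu(E_y)\le4(3/4)^T$ for every leaf $y$;
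\item[(ii)] every root-to-leaf path has $O(T/\delta^4)$ hubs and $O(T^2/\delta^4)$ guards;
\item[(iii)] every request is lost with probability at most $\delta$.
\end{enumerate}
Properties (i) and (ii) hold in every outcome.
\end{lemma}

\begin{proof}
We first fix a positive probability distribution $\mu$ on $E$ and a number $\gamma\in(0,1)$, and construct a dissection that loses $\mu$-mass $O(\gamma)$. Set
\[
\omega(e)=\lceil n\mu(e)\rceil+\lceil n\nu(e)\rceil,\qquad W=\omega(E)\le4n,\qquad W_x=\omega(E_x),\qquad \tau=\gamma^3/T .
\]
Let $\rho(s)$ be the total weight of the requests that list $s$ at the root. This number is never updated, and $\sum_s\rho(s)\le qW$.

A node $x$ is a leaf if $E_x=\emptyset$ or if it is at distance $T$ from the root. Otherwise, every $s\in S(E_x)$ with $\rho(s)\ge\tau W_x$ becomes a hub. Every other $s\in S(E_x)$ undergoes an independent \emph{trial}, in which it becomes a guard of uniformly random type with probability
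\begin{equation}\label{eq:prob}
\pi_x(s)=\frac{\gamma\rho(s)}{\tau W_x}<\gamma .
\end{equation}
After steps 1 and 2, represent each $e\in E'_x$ by the union of the paths from its resident to the slots that it still lists. These subgraphs are connected. Apply Lemma~\ref{lem:sep} to them, and call its pair sum $Q_x$. Discard $E_0$, and pass $E_1$ and $E_2$ to the children. Requests that share a resident or a listed slot have intersecting subgraphs, so the two sets are independent. Each child has weight at most $\frac34W_x$. Since $\nu\le\omega/n$, property (i) follows.

\emph{Loss in step 1.} Fix a slot $s$. Each successive trial of $s$ has at least $4/3$ times the probability of the previous one. By \eqref{eq:prob}, these probabilities sum to at most $4\gamma$ in every outcome. Thus $s$ becomes a guard with probability at most $4\gamma$. The expected weight lost in step 1 over the whole tree is at most $4\gamma\sum_s\rho(s)\le4q\gamma W$.

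\emph{Loss in step 3.} Consider a request $e$ of resident $i$ and a slot $s$ on its initial list. If $e\in E'_x$ and $e$ still lists $s$ there, define
\[
\lambda_x(e,s)=\sum_{\substack{s'\in S(E_x)\setminus H_x\\ d(i,s')\le d(i,s)}}\pi_x(s').
\]
Otherwise let $\lambda_x(e,s)=0$. We claim that
\begin{equation}\label{eq:hits}
\mathbb E\sum_x\lambda_x(e,s)\le tq .
\end{equation}
Reveal the trials one at a time, from the root downwards. Call the trial of $s'$ at $x$ \emph{relevant} if $e\in E_x$, if $d(i,s')\le d(i,s)$, and if the guards chosen so far at $x$ and its ancestors do not screen $s$ from $i$. Relevance is known before the trial is made. At a relevant trial, some type $a$ has fewer than $r_a$ of these guards within distance $d(i,s)$ of $i$. The trial supplies a guard of such a type with probability at least $\pi_x(s')/t$. This can happen at most $\sum_ar_a=q$ times, because the nodes holding $e$ form a path. Hence the expected sum of $\pi_x(s')$ over the relevant trials is at most $tq$. If $e$ still lists $s$ in $E'_x$, then $s$ is unscreened after all trials at $x$, so every trial counted in $\lambda_x(e,s)$ was relevant. This proves \eqref{eq:hits}.

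Now suppose that the subgraphs of two requests in $E'_x$ meet. By Lemma~\ref{lem:cross}, we can name them $e$ and $e'$ so that $e$ lists some $s$, $e'$ lists some $s'$, and the resident of $e$ is at least as close to $s'$ as to $s$. The requests that list $s'$ weigh at most $\rho(s')=\pi_x(s')\tau W_x/\gamma$ in total. Therefore
\[
Q_x\le\frac{2\tau W_x}{\gamma}\sum_{e}\omega(e)\sum_s\lambda_x(e,s).
\]
Together with \eqref{eq:hits}, this gives
\[
\mathbb E\sum_x\frac{Q_x}{W_x}\le\frac{2\tau}{\gamma}\,tq^2W=\frac{2tq^2\gamma^2W}{T},
\]
where $x$ ranges over the internal nodes. We also have $\sum_xW_x\le TW$. By the Cauchy--Schwarz and Jensen inequalities, the expected weight lost in step 3 is at most
\[
9c\,\mathbb E\sum_x\sqrt{Q_x}\le9c\left(TW\cdot\mathbb E\sum_x\frac{Q_x}{W_x}\right)^{1/2}\le9cq\sqrt{2t}\,\gamma W .
\]

\emph{Numbers of hubs and guards.} A hub $s$ of $x$ satisfies $W_x\le\rho(s)/\tau$, and a slot is a hub at most once. A slot also has at most $T$ trials, each with $W_x\pi_x(s)=\gamma\rho(s)/\tau$. Hence
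\begin{equation}\label{eq:counts}
\sum_xW_x|H_x|\le\frac{qTW}{\gamma^3},\qquad
\mathbb E\sum_xW_x|U_x|\le\frac{qT^2W}{\gamma^2}.
\end{equation}
Call $x$ \emph{overloaded} if $x$ and its ancestors together have more than $T/\gamma^4$ hubs or more than $T^2/\gamma^3$ guards. The highest overloaded nodes hold disjoint sets of requests. The sums in \eqref{eq:counts} count, with weight $\omega(e)$, the hubs and guards of the nodes holding each request $e$. So these sets have expected total weight at most $2q\gamma W$. At each highest overloaded node, delete its hubs and guards, discard all its requests, and replace its descendants by two empty leaves. The result is a dissection that satisfies (i) and has no overloaded node.

The expected lost weight is now $O(\gamma W)$, and $\mu\le\omega/n$. By Markov's inequality there is a constant $C\ge1$ such that the lost $\mu$-mass is at most $C\gamma$ with probability at least $1/2$. We repeat the construction until this occurs.

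\emph{From one distribution to every request.} Put $\eta=\delta/3$ and $\gamma=\eta/C$, so that (ii) holds. Give each request a counter equal to $1$, and perform $R=\lceil(\log n)/\eta\rceil$ iterations. In each, let $\mu$ be proportional to the counters, construct a dissection of $E$ as above, and double the counters of the requests that it loses. The counters end with sum at most $n(1+\eta)^R$. Each request is therefore lost in at most
\[
\log n+R\log(1+\eta)\le\eta R+1.5\,\eta R\le\delta R
\]
iterations. A uniformly random one of the $R$ dissections satisfies (iii).
\end{proof}

\section{Models and Algorithms}\label{sec:alg}

We first describe a procedure that may ask questions about an optimal plan. The algorithm then tries all possible answers. This takes polynomial time because, for fixed $\eps$, we may limit each branch of the procedure to $O(\log n)$ bits of answers.

\subsection{Guided Procedure}

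\subsubsection*{Reference Plan}
Assume that $\eps\le1/2$, that $\OPT>0$ and that there is at least one slot. Fix an optimal plan $\sigma^*$ that builds at least one amenity. For resident $i$, let $X_i$ consist of the $r_a$ nearest slots of type $a$ in $\sigma^*$, for every $a$, taking all of them if there are fewer. The request with resident $i$ and initial list $X_i$ is \emph{true} and has value $\beta(e)=f_i(\sigma^*)/\OPT$. All other requests have value zero. Thus the values sum to $1$.

\subsubsection*{Phases and Levels}
The procedure has one phase for each type, in the order $1,\dots,t$ of increasing budgets. Phase $a$ divides the requests until most of the value lies in parts that involve few amenities of type $a$, and then asks for those amenities. Set
\[
T_0=\lceil\log_{4/3}(8n)\rceil,\qquad \ell_0=\lceil6\log(1/\eps)\rceil,\qquad \ell_1=\ell_0+\lceil2\log T_0\rceil .
\]
In phase $a$, the \emph{level} of a set $E$ of requests is the least integer $\ell\ge\ell_0$ with $\beta(E)\le2^\ell/k_a$.

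One tall dissection takes us down to level $\ell_1$. Below that level its guards could cost too much of the budget. We then use dissections of constant height, and accept one only if it halves the value. To find such a dissection, we learn suitable weights $\nu$ a constant number of bits at a time.

\subsubsection*{Tasks}
The work is done by \emph{tasks}. Each holds a set of requests, and stops at once if that set is empty. To \emph{execute} a node $x$ of a dissection in phase $a$, a task builds those guards of $x$ whose type is at least $a$. It also asks for $\sigma^*(s)$ for every hub $s$ of $x$, and builds accordingly. The strikes and losses of a node take effect only if the node is executed.

The procedure begins with $\textsc{Start}(1,E)$, where $E$ is the set of all possible requests.

\begin{description}
\item[$\textsc{Start}(a,E)$.] Draw a dissection of $E$ from Lemma~\ref{lem:dissect}, with uniform $\nu$, $T=T_0$ and $\delta=\eps$. Its leaves are empty, since $4(3/4)^{T_0}<1/n$. Call $\textsc{Coarse}(a,x)$ for its root $x$.

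\item[$\textsc{Coarse}(a,x)$.] This task holds $E_x$. Ask whether the level of $E_x$ is at most $\ell_1$. If so, call $\textsc{Fine}(a,E_x,\nu)$ with $\nu\equiv1$. Otherwise execute $x$ and call $\textsc{Coarse}(a,y)$ for both children $y$.

\item[$\textsc{Fine}(a,E,\nu)$.] Ask for the level $\ell\in\{\ell_0,\dots,\ell_1\}$ of $E$. If $\ell=\ell_0$, call $\textsc{Close}(a,E)$. Otherwise proceed in rounds. In each round, draw a dissection of $E$ for the distribution $\nu/\nu(E)$, with $T=15$ and $\delta=\eps/\ell^2$. Every leaf $y$ has $\nu(E_y)\le\nu(E)/16$. Ask which is the first of these cases to apply.
\begin{itemize}
\item \emph{Retry:} the dissection loses value more than $2\delta\beta(E)$. Start a new round.
\item \emph{Reweight:} some leaf $y$, which the answer names, has $\beta(E_y)>\beta(E)/2$. Multiply $\nu$ by $16$ on $E_y$ and start a new round.
\item \emph{Commit:} neither case above applies. Execute all internal nodes, end the rounds, and call $\textsc{Fine}(a,E_y,\nu|_{E_y})$ for every leaf $y$.
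\end{itemize}

\item[$\textsc{Close}(a,E)$.] Let $Z=\{s\in S(E):\sigma^*(s)=a\}$. Ask whether $|Z|>2^{\ell_0}/\eps$. If so, discard $E$. Otherwise ask for $Z$, build type $a$ on $Z$, and strike $Z$ from all lists. Pass the unserved requests to $\textsc{Start}(a+1,\cdot)$ if $a<t$, and discard them if $a=t$.
\end{description}

A \emph{run} is an execution with any answers of the required form. For example, the answer for $Z$ may be any subset of $S(E)$ of size at most $2^{\ell_0}/\eps$. In the \emph{guided run}, all answers are correct. The \emph{branch} of a task consists of that task and its ancestors.

Every run defines a plan. Indeed, a task builds only on slots listed by its requests, a built slot appears on no list that is passed on, and sibling tasks hold independent sets. So no slot is built twice.

\subsection{Dynamic Program}\label{sec:dp}

A question with $m$ possible answers costs $\max(1,\lceil\log m\rceil)$ bits. Let $B=O(\eps^{-8}\log n)$ be the limit chosen after Lemma~\ref{lem:bits}. A run is \emph{truncated} as follows: if a task's next question would raise the cost along its branch above $B$, the task discards its requests and stops.

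All remaining requests of a resident are always passed to the same task, by independence. When a task ends without passing on any request of a resident $i$ whom it held, we give $i$ the \emph{credit} $f_i(\sigma)$. Here $\sigma$ consists of the amenities built on that task's branch. Each resident is credited once. By monotonicity, the total credit of a run is at most the value of its plan.

The algorithm has three steps.
\begin{enumerate}
\item Expand the truncated procedure into a search tree by following every answer to every question. Use fresh randomness for each dissection.
\item For each node of the search tree and each vector $(m_1,\dots,m_t)$, compute the largest credit obtainable from that node onwards while building exactly $m_a$ further amenities of each type $a$. At a question, this is a maximum over the answers. At a call to several tasks, it is the $(\max,+)$ convolution of their tables. Amenities built and credits given at the node itself are added.
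\item Take a run of largest credit subject to $m_a\le(1+\kappa\eps)k_a$ for all $a$, where $\kappa$ is the constant of Lemma~\ref{lem:quality}. For each type with $m_a>k_a$, keep a uniformly random set of $k_a$ of its amenities. Return the resulting plan.
\end{enumerate}
These steps do not use $\sigma^*$, $\beta$ or $\OPT$.

\section{Results}\label{sec:results}

\subsection{Solution Quality}

\begin{lemma}\label{lem:quality}
There is a constant $\kappa=\kappa(h,q)$ such that the untruncated guided run has the following properties.
\begin{enumerate}
\item[(a)] If a task serves the true request of $i$, then the amenities built on its branch give $i$ a score of at least $f_i(\sigma^*)$.
\item[(b)] In every outcome, at most $(1+\kappa\eps)k_a$ amenities of type $a$ are built.
\item[(c)] The expected value of the lost requests is at most $6t\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Because of the earlier \textsc{Close} tasks, a true request in phase $a$ lists only slots $s$ with $\sigma^*(s)\ge a$. For the same reason, no true request remains after $Z$ is struck in phase $t$.

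(a) Take $s\in X_i$, and let $a'=\sigma^*(s)$. If $s$ was struck as a hub or as a member of $Z$, then it was built with type $a'$. Otherwise it was screened in some phase $a\le a'$. The ancestors of an executed node are executed, and guards of type $a'$ are built in that phase. In this case the branch has $r_{a'}$ new amenities of type $a'$ within distance $d(i,s)$ of $i$.

Let $s_1,s_2,\dots$ be the slots of type $a'$ in $X_i$, in order of distance from $i$. For each $s_p$, either all of $s_1,\dots,s_p$ were built with type $a'$, or one of them was screened. In both cases there are at least $p$ new amenities of that type within distance $d(i,s_p)$. The existing amenities are unchanged, so no $D_{i,a'}^p$ with $p\le r_{a'}$ is larger than under $\sigma^*$.

(b) Every amenity built, other than a guard, belongs to $\sigma^*$. We show that phase $a$ builds $O(\eps k_a)$ guards. This suffices, because guards of type $a'$ are built only in phases $a\le a'$, where $k_a\le k_{a'}$.

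Consider the nodes executed by the \textsc{Coarse} tasks of phase $a$. The lowest ones hold disjoint sets, each of value greater than $2^{\ell_1}/k_a$. There are thus at most $k_a/2^{\ell_1}$ of them. Every executed node lies on a path from a root to one of these. By Lemma~\ref{lem:dissect}(ii), the number of their guards is at most
\[
k_a2^{-\ell_1}\cdot O(T_0^2/\eps^4)=O(\eps k_a).
\]

A commit at least halves the value, so it lowers the level. Hence the \textsc{Fine} tasks of phase $a$ with a given level $\ell>\ell_0$ hold disjoint sets. Each has value greater than $2^{\ell-1}/k_a$, so there are at most $2^{1-\ell}k_a$ of them. Each commits at most one dissection, which has at most $2^{15}$ leaves and therefore $O(\ell^8/\eps^4)$ guards. Since $\ell^8=O(2^{\ell/6})$, the total is
\[
\sum_{\ell>\ell_0}2^{1-\ell}k_a\cdot O(\ell^8/\eps^4)=O\bigl(2^{-5\ell_0/6}\eps^{-4}k_a\bigr)=O(\eps k_a).
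\]

(c) Fix a phase $a$. Each request enters at most one \textsc{Start} task. The \textsc{Coarse} tasks lose it only if the full dissection does, which has probability at most $\eps$. The commits at level $\ell$ act on disjoint sets and lose value at most $2\eps/\ell^2$ in total. Summing over $\ell$ gives at most $4\eps$.

The sets $Z$ of different \textsc{Close} tasks are disjoint sets of type-$a$ slots of $\sigma^*$. At most $\eps k_a/2^{\ell_0}$ of them exceed the size limit. Each \textsc{Close} task holds value at most $2^{\ell_0}/k_a$, so these tasks lose at most $\eps$. The expected loss is therefore at most $6\eps$ per phase.
\end{proof}

\subsection{Solving Time}

Let $b(e)$ be the total cost of the questions asked by tasks that hold request $e$ in the untruncated guided run.

\begin{lemma}\label{lem:bits}
The guided run ends with probability one, and $\mathbb E\sum_e\beta(e)b(e)=O(\eps^{-7}\log n)$.
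\end{lemma}

\begin{proof}
Fix a phase and a request $e$. The \textsc{Coarse} tasks that hold $e$ ask at most $T_0+1$ questions about levels. They also ask about $O(T_0/\eps^4)$ hubs, each with $t+1$ possible answers. This costs $O(\eps^{-4}\log n)$ bits.

At most $\ell_1$ \textsc{Fine} tasks hold $e$. Each asks for one level and about $O(\ell_1^8/\eps^4)$ hubs. We have $\ell_1=O(\log(1/\eps)+\log\log n)$, and so $\ell_1^9=O(1/\eps+\log n)$. These questions cost $O(\eps^{-5}\log n)$ bits. At most one \textsc{Close} task holds $e$. It names $O(\eps^{-7})$ slots, at a cost of $O(\eps^{-7}\log n)$ bits.

It remains to count the questions that select a case in the rounds of \textsc{Fine}. Each costs $O(1)$ bits. Define the value of a round as $\beta(E)$, where $E$ is the set held by its task. We bound the expected total value of all rounds in the phase.

Commit rounds have total value at most $1$ per level, hence at most $\ell_1$ overall. For reweight rounds, use the potential
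\[
\Phi(E,\nu)=\sum_{e\in E}\beta(e)\log\frac{\nu(E)}{\nu(e)},
\]
all of whose terms are nonnegative. The \textsc{Fine} tasks called by \textsc{Coarse} start with total potential at most $\log n$. After a commit, the potentials of the new tasks sum to at most that of their parent. A reweight at most doubles $\nu(E)$, because $\nu(E_y)\le\nu(E)/16$. It therefore changes $\Phi$ by at most
\[
\beta(E)-4\beta(E_y)\le-\beta(E).
\]
So the reweight rounds have total value at most $\log n$.

Given the past, a round is a retry with probability at most $1/2$, by Lemma~\ref{lem:dissect}(iii) and Markov's inequality. The value of a round is determined before its dissection is drawn. Hence the expected total value of the retries is at most that of the other rounds. All rounds together have expected value at most $2(\ell_1+\log n)$, which gives the stated bound. Every round has value greater than $1/k_a$, so their number is finite with probability one.
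\end{proof}

We choose $B=O(\eps^{-8}\log n)$ so that the expectation in Lemma~\ref{lem:bits} is at most $\eps B$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a request $e$. The part of the search tree whose tasks hold $e$ branches only at questions, because $e$ is passed to at most one of several sibling tasks. The answers along its maximal paths form a prefix code with words of length at most $B$. So there are at most $2^B$ such paths, each with at most $B$ questions. At most one dissection is drawn between consecutive questions. Every nonempty task holds some request, so the search tree has $O(nB2^B)$ nodes. Each table has at most $(n+1)^t$ entries, and the weights $\nu$ have $O(B)$ bits. The expected running time is thus $|I|^{O(\eps^{-8})}$.

Following the correct answers through the search tree gives a run distributed as the truncated guided run. Couple it with the untruncated guided run. It builds a subset of the same amenities, so by Lemma~\ref{lem:quality}(b) it is eligible in step 3 of the algorithm. Truncation does not affect a request with $b(e)\le B$. By the choice of $B$, the other requests have expected total value at most $\eps$. By Lemma~\ref{lem:quality}(a) and (c), this run has expected credit at least
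\[
\bigl(1-(6t+1)\eps\bigr)\OPT .
\]
The plan of the selected run has at least this expected value.

Step 3 removes each amenity with probability at most $\kappa\eps$. The score of a resident is preserved if at most $q$ particular new amenities all survive, and they do so with probability at least $1-q\kappa\eps$. Scores are nonnegative, so the returned plan $\sigma$ has $\mathbb E F(\sigma)\ge(1-O(\eps))\OPT$.

This plan is feasible, so $\OPT-F(\sigma)\ge0$. By Markov's inequality, $F(\sigma)\ge(1-O(\eps))\OPT$ with probability at least $3/4$. If the running time exceeds four times the bound on its expectation, we stop and return the empty plan. This has probability at most $1/4$. Dividing $\eps$ by a suitable constant completes the proof.
\end{proof}

\subsection{Multiple Coverage by Disks}

\begin{corollary}\label{cor:disks}
Fix $r$. Suppose we are given disks of arbitrary radii and points in the plane, with rational data, a demand in $\{1,\dots,r\}$ for each point, and a budget $k$. There is a randomized PTAS for choosing at most $k$ disks so as to maximize the number of points covered at least as often as they demand.
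\end{corollary}
\begin{proof}
The proof of Theorem~\ref{thm:main} uses the network only through Lemmas~\ref{lem:cross} and~\ref{lem:sep}. Take the points as residents and the disks as slots, with one type of depth $r$. Let $P(i,s)$ be the segment from $i$ to the centre of $s$, and let $G$ be the plane graph formed by these segments. For any point $z$, let $d(z,s)$ be its distance to the centre of $s$ minus the radius of $s$. The proof of Lemma~\ref{lem:cross} still applies, and the values $d(i,s)$ can be compared exactly in polynomial time. A point $i$ with demand $p$ is satisfied exactly when $D_{i,1}^p\le0$, which defines a monotone score.
\end{proof}

\section{Related Work}

\subsection{Walkability Optimization and Coverage}
The model is that of \citet{hk}, whose single-type guarantee follows from \citet{nwf}. The closest approximation scheme is the local search of \citet{cdrs} for maximum coverage with planar exchange graphs. \citet{bcm} review geometric maximum coverage and improve on $1-1/e$ for further set systems. Both papers treat one type and a submodular objective. \citet{ampr} give a PTAS for the non-submodular multiple coverage problem on intervals of a line. They allow unbounded demands, so their result and Corollary~\ref{cor:disks} are incomparable. They also note that multiple coverage on general set systems contains Densest $k$-Subgraph. Theorem~\ref{thm:hard}(a) adapts this familiar reduction.

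\subsection{$k$-Median and Facility Location}
Depth of choice appears in ordered weighted $k$-median \citep{bss}. Types that compete for site capacity appear in data placement \citep{brs,etesami}. These papers give constant-factor approximations for sums of distances, which do not transfer to a nonlinear score that may vanish. \citet{ckm} give a PTAS for $k$-median on minor-free graphs, and \citet{cpp} give faster schemes on planar graphs. Both open extra facilities on the boundaries of regions to make the regions independent. Our guards serve the same purpose, but are chosen without a reference solution and occupy capacity that other types may need.

\subsection{Separators and Reweighting}
Guessing balanced separators of an optimal solution gives quasi-polynomial schemes for geometric packing and covering \citep{aw,mrr}. Decompositions that delete each element of a known graph with small probability go back to \citet{baker}, and \citet{ds} study versions with bounded treedepth. Lemma~\ref{lem:dissect} is in this spirit, although the routes of all possible requests can cross densely until guards are added. Our use of random samples to limit conflicts follows \citet{cs}. Both reweighting arguments use the technique of \citet{welzl} and \citet{clarkson}. Passing from one good decomposition for each weighting to a distribution that is good for all weightings is also a known step; see \citet{racke}.

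\section{Conclusion and Discussion}
On minor-free networks, \problem{} with a fixed number of types and a fixed depth of choice can be approximated to any fixed accuracy in randomized polynomial time. The proof depends on mixed use: a site that is closer to a resident can always replace one that is farther away. Zoning removes this possibility, and under the randomized ETH it rules out every constant-factor guarantee, even on planar networks.

The exponent of our running time is far too large for practical use, and we report no experiments. We do not know whether the exponent can be made independent of $\eps$, and we have not derandomized the scheme. Construction costs and limits on the number of residents an amenity can serve are outside our model. Finally, the instances in Theorem~\ref{thm:hard}(b) have very small scores, so they do not exclude a small additive error in WalkScore under zoning.

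\appendix

\section{Proof of Inapproximability}\label{app:hard}

We prove Theorem~\ref{thm:hard}. Densest $k$-Subgraph asks for $k\ge2$ vertices of a graph $\Gamma$ that span as many edges as possible. Let $\{1,\dots,m\}$ be the vertex set and $v^*$ the optimum. Under ETH, there is a constant $c'$ such that no polynomial-time algorithm approximates this problem within $m^{1/(\log\log m)^{c'}}$ \citep{manu}. The same reduction excludes randomized algorithms under the randomized ETH.

If between $k$ and $3k$ vertices span $v$ edges, then $k$ of them chosen at random span at least $v\frac{k(k-1)}{3k(3k-1)}\ge v/15$ edges in expectation. For (a), (b) and (c), it is therefore enough to turn a constant-factor plan into at most $3k$ vertices that span $\Omega(v^*)$ edges. These three constructions have no existing amenities.

\subsubsection*{(a) Arbitrary Networks}
Put a site of capacity one at each vertex of $\Gamma$. Subdivide each edge and put a resident at the new node. Join one further node to all sites, and give every edge length $1800$. Both types have weight $1/2$ and budget $k$.

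A resident is at distance $1800$ from the two ends of their edge, and at least $5400$ from all other sites. The score is $10$ if the two ends host different types, and $0$ otherwise. A maximum cut of a densest $k$-subgraph gives $\OPT\ge5v^*$. Conversely, a plan of value $V$ uses at most $2k$ sites, and these span at least $V/10$ edges.

\subsubsection*{(b) and (c) Zoning and Unbounded Depth}
Let $r=1$ in (b) and $r=16m^2$ in (c). Type 1 has depth one, weight $1/2$ and budget $k$. Type 2 has depth $r$, weight $1/(2r)$ for each choice, and budget $kr$.

Let one \emph{unit} be $1/m$ metres, and take the grid on $\{0,\dots,m\}^2$ with edges of one unit. For $x=1,\dots,m$, \emph{near site} $x$ is at $(x,0)$ and has capacity one. For $y=1,\dots,m$, \emph{far site} $y$ has capacity $r$ and is joined to $(0,y)$ by an edge of $2m$ units. In (b), near sites are zoned for type 1 and far sites for type 2. In (c) there is no zoning. For every ordered pair $(x,y)$ of adjacent vertices of $\Gamma$, join a resident to the grid point $(x,y)$ by a pendant edge of length
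\[
2400-\frac{x+y+2m+1/4}{2m}\quad\text{metres.}
\]
The network is planar.

Measured in units from the grid point $(x,y)$, near site $x'$ is at distance $y+|x-x'|$, and far site $y'$ is at distance $2m+x+|y-y'|$. Write the distance from this point to the nearest type-1 amenity as $y+\Delta_1$. Write its mean distance to the $r$ nearest type-2 amenities as $2m+x+\Delta_2$. The curve $f$ has slope $-1/60$ on $[1800,2400]$, so the resident has score
\begin{equation}\label{eq:grid}
\frac1{120m}\max\left\{0,\ \tfrac14-\Delta_1-\Delta_2\right\}.
\end{equation}
Take a densest $k$-subgraph, build type 1 on its near sites, and fill its far sites with type 2. Then $2v^*$ residents have $\Delta_1=\Delta_2=0$, so $\OPT\ge v^*/(240m)$.

We claim that, in any feasible plan, a resident $(x,y)$ with positive score satisfies three conditions: near site $x$ hosts type 1, far site $y$ hosts at least $r/2$ amenities of type 2, and the score is at most $1/(240m)$. In (b), both $\Delta_1$ and $\Delta_2$ are nonnegative integers. They must then be zero, and the claim follows.

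In (c), $\Delta_1$ is again a nonnegative integer, and it is zero only if near site $x$ hosts type 1. Among the $r$ nearest type-2 amenities, at most $m$ are on near sites, and each of these contributes at least $-3m$ to $r\Delta_2$. Those on far site $y$ contribute zero, and all others contribute at least $1$. Thus $\Delta_2\ge-3m^2/r=-3/16$. By \eqref{eq:grid}, a positive score requires $\Delta_1=0$ and is at most $1/(240m)$. If far site $y$ hosted fewer than $r/2$ amenities of type 2, we would have
\[
r\Delta_2\ge\frac r2-m-3m^2\ge\frac r4,
\]
and the score would be zero. This proves the claim.

At most $k$ near sites host type 1, and at most $2k$ far sites host $r/2$ or more amenities of type 2. A plan of value $V$ has at least $240mV$ residents with positive score, and each edge of $\Gamma$ accounts for two residents. The at most $3k$ vertices that index these sites therefore span at least $120mV$ edges. If $V\ge\alpha\OPT$, this is at least $\alpha v^*/2$.

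\subsubsection*{(d) Unboundedly Many Types}
Maximum Independent Set is NP-hard to approximate within any constant factor \citep{zuck}. Given a graph $\Gamma$ with $t\ge1$ edges, create one type for each edge, with depth one, weight $1/t$ and budget one. The network is a star with edges of length $1200t$ and one leaf for each vertex $u$ of $\Gamma$. Leaf $u$ has a resident, a site of capacity $t$, and an existing amenity for every edge that is not incident to $u$.

If the types of all edges incident to $u$ are built at leaf $u$, its resident scores $100$. Otherwise some type is at distance at least $2400t$, and the score is zero. Each type is built at most once, so the residents with positive score form an independent set. Conversely, all residents of any independent set can be given score $100$ at once. The reduction therefore preserves the approximation ratio. \qed

\section{No Submodularity with Two Types: a Counter-Example}\label{app:counter}

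Take one resident and two types of depth one: groceries with weight $3/4$ and schools with weight $1/4$. One amenity of each type exists at distance $2400$, and two vacant sites are at distance $1200$.

Building only a school lowers the weighted distance from $2400$ to $2100$ and gains $5$ points. Building the same school after a grocery store lowers it from $1500$ to $1200$ and gains $300\cdot85/1400>18$ points. Diminishing returns therefore fail. The proof of Theorem~1 in \citet{hk} treats the weighted distance to the other types as equal under the two solutions being compared, and this example shows why that step needs a single type.

\end{document}
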